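# How Many Bits Suffice? Undecidability and Exact Complexity of Safe Neural Network Quantization (Technical Report)

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that is correct over the reals may be incorrect after quantization, and a correct quantization may become incorrect when bits are added. Known complexity results concern one given choice of bit-widths, and they separate quantized from idealized verification only for bit-vector specifications. In this paper, we ask which bit-widths make a network satisfy an ordinary linear specification. We show that, if different layers may store their weights with different precision, it is undecidable whether any choice of bit-widths is safe, and also whether all choices are. This holds for seven-layer networks whose idealized output is identically zero and for the specification "the output is zero". In particular, no computable function bounds the number of bits that a network needs. We then determine the exact complexity under uniform precision. Safety for all bit-widths at once is coNP-complete, like idealized verification. The existence of a safe bit-width is NEXP-complete, and the least safe bit-width can be doubly exponential in the number of neurons.

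## Introduction

Neural networks are designed as functions over the reals, but they are often executed in fixed-point arithmetic to save time, memory and energy (Jacob et al. 2018). This conversion, called quantization, requires choosing how many bits to spend on the activations and on the weights of each layer. One trained network therefore has many implementations, and they compute different functions.

Giacobbe, Henzinger and Lechner (2020) asked how many bits it takes to preserve a property of a network, and observed that correctness is not monotone in the number of bits. Henzinger, Lechner and Žikelić (2021) then asked whether bit-exact reasoning is inherently harder than reasoning over the reals. They proved PSPACE-hardness for bit-vector specifications and left other specification logics open. For linear specifications and one given arithmetic, Alsmann, Lange and Sälzer (2026) found no increase in complexity, and attributed the earlier hardness result to the specification logic.

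These complexity results take the bit-widths as part of the input. In this paper, we study the set of all bit-widths at which a network is correct. We use only linear specifications, and our lower bounds use only the specification that the output is zero.

First, we show that under mixed precision this set can be as complicated as the halting problem. The bit-widths of the first layer that extend to a safe quantization can form any recursively enumerable set. Undecidability arises as soon as one layer is allowed a few more weight bits than the others. The networks have no loops and never multiply two neurons.

Second, we show that under uniform precision the safe bit-widths are ultimately periodic. Verifying all of the infinitely many implementations together is then no harder than verifying the idealized network.

Finally, we show that deciding whether some uniform implementation is safe is NEXP-complete. This problem is thus unconditionally harder than idealized verification. Table 1 summarizes the results.

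| Question | Uniform precision | Mixed precision |
|---|---|---|
| Are all formats safe? | coNP-complete | $\Pi^0_1$-complete |
| Are all sufficiently precise formats safe? | coNP-complete | $\Sigma^0_2$-complete |
| Is some format safe? | NEXP-complete | $\Sigma^0_1$-complete |
| Bits needed in the worst case | doubly exponential | no computable bound |

*Table 1: Our results. Verification of the idealized network is coNP-complete.*

The next section fixes the model and reviews earlier work. We then treat mixed precision and uniform precision in turn. The appendix contains complete proofs.

## Background and Related Work

A neural network $f$ is a composition of $L$ layers $x\mapsto\sigma(Wx+b)$ whose weights and biases are rational numbers written in binary. The activation is the bounded ReLU, scaled so that $\sigma(z)=\max\{0,\min\{1,z\}\}$. The idealized interpretation $[\![f]\!]_{\mathbb R}$ evaluates $f$ exactly on inputs from $[0,1]^n$.

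A *format* is a tuple $F=(a;w_1,\dots,w_L)$ of positive integers. Here $a$ is the bit-width of the activations, and $w_l$ is the number of fractional bits of the weights in layer $l$. Throughout, we write

$$A=2^a,\qquad B_l=2^{w_l},\qquad [A]=\{0,\dots,A-1\},\qquad \lfloor z\rceil=\lfloor z+\tfrac12\rfloor .$$

In the quantized interpretation $[\![f]\!]_F$, each neuron holds an integer $X\in[A]$ that represents $X/A$. Layer $l$ computes

$$X_i'=\sum_j\lfloor B_lW_{ij}\rceil X_j+\lfloor AB_l\,b_i\rceil,\tag{1}$$

$$Y_i=\operatorname{clip}\big(\lfloor X_i'/B_l\rfloor\big),\qquad \operatorname{clip}(z)=\max\{0,\min\{A-1,z\}\}.\tag{2}$$

These are the layer equations of Henzinger, Lechner and Žikelić (2021) with bit-shift $w_l$ and cut-off $a$, applied to the rounded parameters of $f$.

Fix an integer $\gamma\ge3$. A format is *balanced* if $a\le\gamma w_l$ for all $l$. For instance, $\gamma=4$ admits 4-bit weights with 16-bit activations. A format is *uniform* if it is balanced and $w_1=\dots=w_L$. We write int-$k$ for the uniform format $(k;k,\dots,k)$.

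### Verification of quantized neural networks

A *linear specification* is a Boolean combination of inequalities

$$\sum_j c_jX_j+c'A+c''\le0$$

with integer coefficients, where the $X_j$ are input and output neurons. For $c''=0$, these are the usual linear constraints on the represented values. The term $c''$ also allows tolerances measured in quantization steps. A format $F$ is *safe* if $[\![f]\!]_F$ satisfies the specification on every input.

For a class of formats, we consider three problems. Each takes a network and a specification as input.

- **All:** is every format in the class safe?
- **Eventually:** is there a $k$ such that every format in the class whose bit-widths are all at least $k$ is safe?
- **Some:** is some format in the class safe?

Idealized verification is coNP-complete (Katz et al. 2017; Sälzer and Lange 2021). Tools that synthesize verified bit-widths, such as that of Lohar et al. (2023), rely on sound over-approximations of the rounding error. Niemetz et al. (2019) give incomplete methods for proving bit-vector formulas for all bit-widths. To our knowledge, the decidability and complexity of the three problems above have not been determined before.

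### Arithmetic with parameters

The closest technical results concern Presburger arithmetic with multiplication by one integer parameter $t$. For existential formulas, Mansutti and Starchak (2025) show that satisfiability for some $t$ is NP-complete, for all $t$ is coNEXP-complete, and for only finitely many $t$ is coNP-complete. Our upper bounds parallel theirs. We use the base-$t$ digit method (Chen, Li and Sam 2012; Bogart, Goodrick and Woods 2017) and the quantifier elimination of Chistikov, Mansutti and Starchak (2024).

Exponential lower bounds for Presburger arithmetic store a long string in the residues of one integer (Grädel 1989; Haase 2014). This is not directly possible here, because our parameters are powers of two and their residues cannot be prescribed freely.

With two parameters, counting solutions is known to be hard (Bogart et al. 2019). Kaszycki, Mansutti and Starchak (2026) prove undecidability for one parameter together with a digit-wise operation, which our specifications do not have. Our undecidability proof builds on two classical devices: Gödel's coding of tuples by remainders, and binomial congruences as used for Hilbert's tenth problem (Matiyasevich 1993).

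## Hardness of Verification under Mixed Precision

Each format gives a finite verification problem. One might hope that the answers settle into a pattern as the precision grows. In this section, we show that they need not.

A *zero network* is a network with seven layers and one output $Y$ such that $[\![f]\!]_{\mathbb R}$ is identically zero. We always pair it with the specification $Y=0$. The idealized network is thus correct, and every violation is caused by quantization.

**Theorem 1 (Undecidability under mixed precision).**

1. *A set $S$ of positive integers is recursively enumerable if and only if there is a zero network for which $S=\{w_1:(a;w_1,\dots,w_7)\text{ is safe}\}$.*
2. *Over the class of all formats, Some is $\Sigma^0_1$-complete, All is $\Pi^0_1$-complete, and Eventually is $\Sigma^0_2$-complete. No computable function of the input bounds the bit-widths needed for a safe format when one exists.*
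3. *All three problems are undecidable over every class that contains the format $(3w;\,w,w,w+r,w,w,w,w)$ for each $r\ge1$ and all $w$ sufficiently large in terms of $r$.*

*The lower bounds hold for zero networks whose weights and biases are integers or $\pm\frac13$.*

*Proof sketch.* The weights $\frac13,\frac13,\frac13,-1$ sum to zero, but after rounding they sum to $\pm1/B_l$. Layer $l$ can therefore shift a value by $w_l$ bits. Using its inputs as guesses, the network can then check multiplication by $t=B_2$ and by $u=B_3/B_2$. It can also check division by $D_i=u^{2^i}+1$.

We let the format itself encode a candidate solution $x_1,\dots,x_n$ of a Diophantine system, through the congruences

$$t\equiv1+x_iD_i\pmod{D_i^2}.$$

By the binomial theorem and the Chinese remainder theorem, every tuple is encoded by some format. Shifting $x_j$ to the left by $w_2$ bits gives $x_jt$, whose second digit in base $D_i$ is $x_ix_j$. The network can thus evaluate the system, and Matiyasevich's theorem applies. ∎

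Part 3 covers, for example, the balanced formats whose weight bit-widths take only two values, differing by at most $\log\log a$.

We point out the scope of the theorem. In formats with all bit-widths at least $k$, the quantized and idealized outputs differ by at most $C2^{-k}$, where $\log C$ is polynomial in the size of $f$. If the idealized network satisfies its specification with a fixed positive slack, a computable number of bits therefore suffices. Our lower bounds necessarily concern specifications without such slack, as is typical of equivalence, monotonicity and exact output ranges. They also need unbounded bit-widths. With a unary bound on the bit-widths, Some lies in the second level of the polynomial hierarchy.

## Complexity of Verification under Uniform Precision

We now require all layers to share one weight bit-width. The bit-widths of weights and activations may still vary independently, subject to balance. The results in this section hold both for the class of uniform formats and for the class of formats int-$k$.

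### Verifying all bit-widths at once

**Theorem 2 (Bit-width independent verification).** *Under uniform precision, All and Eventually are coNP-complete. The sets of the form $\{k:\text{int-}k\text{ is safe}\}$ are exactly the ultimately periodic sets of positive integers.*

*Proof sketch.* We write each neuron with $\gamma$ digits in base $B=2^w$. The carries in (1) and (2) have polynomially many bits, independently of the format. Once they are guessed, all constraints are linear in the digits, in $B$, and in $2^{a\bmod w}$. Eliminating the digits leaves a small system of inequalities and congruences in two powers of two. Its truth is ultimately periodic in their exponents. ∎

Thus the verification of all uniform implementations of a network reduces in polynomial time to one instance of idealized verification. Among balanced formats, Theorems 1 and 2 locate the boundary of decidability between one weight bit-width and two.

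### Finding a safe bit-width

**Theorem 3 (Existence and size of a safe bit-width).** *Under uniform precision, Some is NEXP-complete. If an instance of size $n$ has a safe format, it has one with bit-widths at most $2^{2^{n^{O(1)}}}$. For all large $n$, there is a network with $O(n)$ neurons that has a safe format, but none with $a<2^{2^{n/2}}$. Both lower bounds hold for zero networks with integer weights and biases.*

*Proof sketch.* The upper bounds follow from the periodicity behind Theorem 2. For hardness, we use the number $a$ as a memory of exponential size. Given a prime $p$ on its inputs, a network can check the value of $2^a\bmod p$. This reveals $a$ modulo the largest prime factor of the order of $2$ modulo $p$. A theorem of Fouvry supplies exponentially many primes for which these factors are large and distinct. We store a linked list in the corresponding residues of $a$. The format is safe exactly when the list passes local checks certifying that a succinctly given formula is satisfiable. ∎

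By the nondeterministic time hierarchy theorem, an NEXP-complete problem lies in neither NP nor coNP. Hence Some has no polynomial-time many-one reduction to idealized verification or to its complement. This separation needs no unproved assumption, no bit-vector specification, and no bit-width in the input.

## Conclusion

We have classified the basic questions about the safe bit-widths of a network with a linear specification. With one weight bit-width, the safe balanced formats are periodic and can all be verified together in coNP, although the first safe one may be doubly exponentially large. With two weight bit-widths, the same questions are undecidable. Our results leave open the case of one weight bit-width without the balance condition.

# Appendix

## Encoding formulas as networks

A *format formula* is a Boolean combination of atoms $z\le0$. Here $z$ is an integer linear combination of $1$, $A$, variables $X_j$, and *shift terms* $\lfloor X_j/B_l\rfloor$ with $l\in\{1,2,3\}$. All variables range over $[A]$.

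**Lemma 1.** *From a format formula $\theta$ one can construct in polynomial time a zero network whose unsafe formats are exactly those in which $\theta$ is satisfiable. Its weights and biases are integers or $\pm\frac13$, and they are integers if $\theta$ has no shift terms. The number of neurons is linear in the number of variables, atoms and connectives of $\theta$.*

*Proof.* Give each variable of $\theta$ three further copies, and add conjuncts stating that the four copies are equal. Apply the Tseitin transformation, using atoms $Z\le0$ with fresh variables $Z$ as propositional variables. The negation of $z\le0$ is $1-z\le0$, so we obtain a conjunction of clauses, each a disjunction of atoms. We keep the inequalities that equate the copies as separate clauses. The variables are the inputs of the network.

By (1) and (2), a neuron with integer weights $c_j$ and integer bias $c'$ computes $\operatorname{clip}(\sum_jc_jX_j+c'A)$ in every format. In particular, values can be copied to later layers, and we do so as needed.

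*The constant one.* Layer 1 has a neuron with bias $1$ and zero weights. Its value is $A-1$. Layer 2 has a neuron $I$ with bias $1$ and weight $-1$ on that neuron. Then $I=1$ in every format, whereas $I=\sigma(1-\sigma(1))=0$ in the idealized network.

*Shift terms.* For a term $\lfloor X_j/B_l\rfloor$, layer $l$ has two neurons with bias $0$ and weights $\pm(\frac13,\frac13,\frac13,-1)$ on the four copies of $X_j$. Since $3\nmid B_l$, we have

$$3\lfloor B_l/3\rceil-B_l\in\{1,-1\}\qquad\text{and}\qquad\lfloor-B_l/3\rceil=-\lfloor B_l/3\rceil.$$

If the copies are equal, the two sums in (1) are therefore $X_j$ and $-X_j$ in some order. The two neurons hold $\lfloor X_j/B_l\rfloor$ and $0$, and we use their sum for the shift term.

*Boolean structure.* For each atom $z\le0$, layer 4 computes $\operatorname{clip}(z)$. Layer 5 computes $T_z=\operatorname{clip}(I-\operatorname{clip}(z))$, which is the truth value of the atom. For each clause $C$, layer 6 computes $N_C=\operatorname{clip}(I-\sum_{z\in C}T_z)$. The output is $Y=\operatorname{clip}(I-\sum_CN_C)$.

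If two copies of a variable differ, a clause without shift terms fails and $Y=0$. Otherwise, $Y$ is the truth value of the conjunction of clauses. In the idealized network $I=0$ and all $N_C\ge0$, so the output is zero. ∎

We call a set of formats, or a relation on $[A]$ that depends on the format, *definable* if it is obtained from a format formula by existential quantification. Definable relations are closed under conjunction and disjunction.

We handle negation as follows. Suppose that some functions have definable graphs and are defined on the arguments to which we apply them. Their values are unique and can be named by quantified variables. Hence any quantifier-free condition on these values is definable, and so is its negation.

## Proof of Theorem 1

*Formats as codes.* Fix $n\ge1$. For a format, put

$$t=B_2,\qquad u=B_3/B_2,\qquad K=2^n+1,\qquad D_i=u^{2^i}+1\quad(1\le i\le n).$$

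The format *encodes* $(x_1,\dots,x_n)\in\mathbb N^n$ if the following two conditions hold.

- **(C1)** $u\ge2$ and $t^2u^K<A$.
- **(C2)** For all $i$, $x_i<u$ and $t\equiv1+x_iD_i\pmod{D_i^2}$.

As $u<D_i$, a format encodes at most one tuple.

**Lemma 2.** *Let $x\in\mathbb N^n$, and let $r\ge1$ satisfy $2^r>\max_ix_i$. For infinitely many $w$, every format with $w_2=w$, $w_3=w+r$ and $a=3w$ encodes $x$.*

*Proof.* Here $u=2^r$. The $D_i$ are odd, and $D_j\equiv2\pmod{D_i}$ for $i<j$, so they are pairwise coprime. Let $w=2^{n+1}rm$ with $m\ge1$, and let $e_i=2^{n+1-i}$. Since $e_i$ is even, the binomial theorem gives

$$t=u^{2^{n+1}m}=(1-D_i)^{e_im}\equiv1-e_imD_i\pmod{D_i^2}.$$

Each $e_i$ is invertible modulo $D_i$. By the Chinese remainder theorem, infinitely many $m$ satisfy $-e_im\equiv x_i\pmod{D_i}$ for all $i$. This gives (C2). Condition (C1) holds once $w>rK$. ∎

**Lemma 3.** *Let $E$ be a finite system of equations of the forms $x_i=1$, $x_i+x_j=x_h$, $x_ix_j=x_h$ and $x_i=B_1$. Let $G_E$ be the set of formats that encode a solution of $E$. Both $G_E$ and its complement are definable, by formulas computable from $E$.*

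*Proof. Left shifts.* The total function $\operatorname{shl}_l(X)=\min\{B_lX,A-1\}$ has a definable graph. Indeed, $Y=\operatorname{shl}_l(X)$ if and only if one of the following holds:

1. $X=Y=0$;
2. $\lfloor Y/B_l\rfloor=X$, and there is a $Z$ with $Z+1=Y$ and $\lfloor Z/B_l\rfloor=X-1$;
3. $Y=A-1$ and $\lfloor Y/B_l\rfloor<X$.

Since $B_lX$ is even and $A-1$ is odd, $\operatorname{shl}_l(X)\ne A-1$ holds exactly when $B_lX<A$. Define the total function

$$U(X)=\lfloor\operatorname{shl}_3(X)/B_2\rfloor.$$

*Testing (C1).* Let $v_0=\operatorname{shl}_2(1)$ and $v_{j+1}=U(v_j)$. We claim that (C1) is equivalent to

$$v_1>v_0\quad\text{and}\quad\operatorname{shl}_3(v_j)\ne A-1\ \text{ for }0\le j<K.\tag{3}$$

If (C1) holds, induction gives $v_j=tu^j$ and $B_3v_j=t^2u^{j+1}<A$ for $j<K$, so (3) holds. Conversely, assume (3). Then $v_0\ne A-1$, so $v_0=t$ and $v_1=B_3$. Thus $u\ge2$. Induction again gives $v_j=tu^j$ for $j<K$, and the condition for $j=K-1$ gives $t^2u^K<A$. Hence (C1) and its negation are definable.

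*Testing (C2).* Assume (C1). Then $U(X)=uX$ for all $X\le tu^{K-1}$. For $Z\le tu$, the quotient $Q$ and remainder $\rho$ of $Z$ on division by $D_i$ are the unique solution of

$$Q\le Z,\qquad Z=U^{2^i}(Q)+Q+\rho,\qquad \rho\le U^{2^i}(1),$$

where $U^j$ denotes the $j$-fold iterate. Here every argument of $U$ is at most $tu^{2^i}\le tu^{K-1}$. So, for $Z\le tu$, we can define both $Z\bmod D_i$ and the second digit

$$\delta_i(Z)=\lfloor Z/D_i\rfloor\bmod D_i.$$

Some tuple satisfies (C2) if and only if $t\bmod D_i=1$ and $\delta_i(t)<U(1)$ for all $i$. In that case $x_i=\delta_i(t)$.

*Testing $E$.* Assume (C1) and (C2). Then $\operatorname{shl}_2(x_j)=x_jt\le tu$, and

$$x_jt\equiv x_j+x_ix_jD_i\pmod{D_i^2}.$$

Both $x_j$ and $x_ix_j$ are smaller than $u^2<D_i$. Therefore

$$x_ix_j=\delta_i(\operatorname{shl}_2(x_j)).$$

Since $x_i<u<A-1$, the equation $x_i=B_1$ is equivalent to $x_i=\operatorname{shl}_1(1)$. The other equations are linear.

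Each of the three tests, and its negation, is thus definable provided that the earlier tests succeed. The set $G_E$ is defined by their conjunction. Its complement is defined by a disjunction over the first test that fails. ∎

*Reduction.* Matiyasevich's theorem states that, from an index of a recursively enumerable set $V\subseteq\mathbb N$, one can compute a polynomial equation whose solutions over $\mathbb N$ have exactly the elements of $V$ as first coordinates (Matiyasevich 1993).

Given a recursively enumerable set $S$ of positive integers, apply the theorem to $V=\{2^k:k\in S\}$. Naming subterms turns the equation into a system $E_0$ of equations $x_i=1$, $x_i+x_j=x_h$ and $x_ix_j=x_h$. Let $E$ be $E_0$ together with $x_1=B_1$. By Lemmas 1 and 3, we can compute zero networks $f$ and $g$ such that

$$\{\text{safe formats of }f\}=G_E=\{\text{unsafe formats of }g\}.$$

*Correctness of reduction.* Every format in $G_E$ has $w_1\in S$. Conversely, let $k\in S$ and take a solution of $E_0$ with $x_1=2^k$. By Lemma 2, $G_E$ contains formats with $w_1=k$ in which all other bit-widths are arbitrarily large. So $f$ is the network required in part 1. The converse direction of part 1 holds because safety of a given format is decidable by trying all inputs.

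It also follows that:

- $f$ has a safe format if and only if $S\ne\emptyset$;
- all formats are safe for $g$ if and only if $S=\emptyset$;
- all sufficiently precise formats are safe for $g$ if and only if $S$ is finite.

These properties of $S$ are complete for $\Sigma^0_1$, $\Pi^0_1$ and $\Sigma^0_2$, respectively (Soare 1987). Membership in these classes follows from the decidability of each single format. A computable bound on the bit-widths would make Some decidable by finite search. This proves part 2.

For part 3, build $f$ and $g$ from $E_0$ instead of $E$. If $S$ is empty, so is $G_{E_0}$. Otherwise, by Lemma 2, $G_{E_0}$ contains $(3w;w,w,w+r,w,w,w,w)$ for some $r$ and infinitely many $w$. Each of the three problems therefore decides whether $S$ is empty. ∎

*Remark (other weight grids).* The weight $\frac13$ is used only because it does not lie on a fixed-point grid. Suppose that $B_l$ is replaced by $B_l'=2^{w_l}-1$ in (1) and (2), as in scale-based quantization. The weights $(\frac12,\frac12,-1)$ then produce $\lfloor X/B_l'\rfloor$. Cases 1 and 2 in the proof of Lemma 3 define multiplication by $B_l'$. Moreover, $Y=\lfloor X/2^{w_l}\rfloor$ if and only if $X=B_l'Y+Y+Z$ for some $Z$ with $Z=0$ or $\lfloor(Z-1)/B_l'\rfloor=0$. So shift terms remain definable, and Theorem 1 holds for these grids with half-integer weights.

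## Proof of Theorem 2

For a uniform format $(a;w,\dots,w)$, write $a=mw+r$ with $0\le r<w$, and put

$$s=w-r,\qquad R=2^r,\qquad B=2^{r+s},\qquad\text{so that }A=RB^m.$$

Uniform formats correspond bijectively to the triples $(m,r,s)$ with $0\le m\le\gamma$, $r\ge0$ and $s\ge1$ such that $r\ge1$ if $m=0$, and $r=0$ if $m=\gamma$. The format int-$k$ is $(1,0,k)$. All arguments below specialize to these formats by fixing $m=1$ and $r=0$.

A *linear system* is a conjunction of linear inequalities and divisibility constraints with constant moduli over $\mathbb Z$. We use Theorem 3 of Chistikov, Mansutti and Starchak (2024, arXiv version). It gives a nondeterministic polynomial-time algorithm that, on a linear system $\varphi(x,z)$, outputs a linear system $\psi(z)$ on each branch. The disjunction of all outputs is equivalent to $\exists x\,\varphi$.

**Lemma 4.** *There is a nondeterministic polynomial-time algorithm that takes a network and a specification and, on each branch, either aborts or outputs a number $m$ and a linear system $\psi(R,B)$. For $r\ge0$ and $s\ge1$, the triple $(m,r,s)$ is an unsafe uniform format if and only if $\psi(2^r,2^{r+s})$ holds for some output $(m,\psi)$.*

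*Proof. Rounded parameters.* Guess $m\in\{0,\dots,\gamma\}$. Record the constraint $R\ge2$ if $m=0$, and $R=1$ if $m=\gamma$. Let $\Delta$ be the product of all denominators in the network. Guess the residues of $R$ and $B$ modulo $\Delta$, and record them as divisibility constraints. For each weight $W$ and bias $b$,

$$\Delta\lfloor BW\rceil=(\Delta W)B+e,\qquad\Delta\lfloor ABb\rceil=(\Delta b)AB+e'.$$

The integers $e$ and $e'$ have absolute value at most $\Delta$ and can be computed from the guesses.

*Executions.* For $Y\in[A]$, equation (2) is equivalent to

$$(Y=0\ \lor\ BY\le X')\ \land\ (Y=A-1\ \lor\ X'<B(Y+1)).$$

Conjoin these conditions, the range constraints of all neurons, and the negated specification, and clear denominators. We obtain a Boolean combination $\Theta$ of inequalities that are linear in $1$, $A$, $B$, $AB$, the neuron values $X_j$, and the products $BX_j$. The format is unsafe if and only if $\Theta$ has an integer solution.

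*Digits and carries.* Since $A\le B^\gamma$, we can write $X_j=\sum_{i<\gamma}X_{j,i}B^i$ and record the constraints $0\le X_{j,i}<B$. After substituting $A=RB^m$, each inequality of $\Theta$ takes the form

$$\sum_{i=0}^{\gamma+1}h_iB^i\ge0,\tag{4}$$

where each $h_i$ is an integer affine form in $R$ and the digits. As $R$ and the digits lie in $[B]$, we have $|h_i|\le CB$ for a computable integer $C$ with polynomially many bits. Define integer carries by $\kappa_0=0$ and

$$\kappa_{i+1}B\le h_i+\kappa_i<(\kappa_{i+1}+1)B.\tag{5}$$

Then $|\kappa_{i+1}|\le C+|\kappa_i|/2+1$, so $|\kappa_i|\le2C+2$ for all $i$. Induction also gives

$$\kappa_{i+1}=\Big\lfloor\sum_{j\le i}h_jB^j\Big/B^{i+1}\Big\rfloor.$$

Hence (4) holds if and only if $\kappa_{\gamma+2}\ge0$.

Guess all carries of all inequalities. They determine the truth value of $\Theta$, and we abort if it is false. Otherwise we record the constraints (5), which are now linear. The recorded constraints form a linear system of polynomial size in $R$, $B$ and the digits. Eliminate the digits with the cited algorithm, and output the result together with $m$. ∎

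Let $p$ be polynomial in the input size and such that, in every output $\psi$, the product of the moduli and the absolute value of each coefficient are at most $2^p$. Put $T=p+2$.

**Lemma 5.** *For each output $\psi$, there is a period $1\le\lambda\le2^p$ such that the truth of $\psi(2^r,2^{r+s})$ is unchanged by adding $\lambda$ to $r$ when $r\ge T$, or to $s$ when $s\ge T$. This truth value is computable in polynomial time from $\psi$ and the binary expansions of $r$ and $s$.*

*Proof.* Let $\lambda$ be the order of $2$ modulo the odd part of the product of the moduli. Modulo this product, $2^j$ has period $\lambda$ for $j\ge p$. This handles the divisibility constraints.

An inequality depends on the sign of $2^r(c_22^s+c_1)+c_0$, where all $|c_i|\le2^p$. If $r\ge T$, this is the sign of $c_22^s+c_1$ when that number is nonzero, and the sign of $c_0$ otherwise. So it does not depend on $r$. If $s\ge T$, then either $c_2=0$ or the sign is that of $c_2$. So it does not depend on $s$.

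To evaluate $\psi$, replace $r$ and $s$ by $\min\{r,T\}$ and $\min\{s,T\}$ in the inequalities, and use modular exponentiation for the divisibility constraints. ∎

*Upper bounds.* By Lemmas 4 and 5, if an unsafe format exists, there is one with $r,s\le T+2^p$. Guessing such a format and a branch of the algorithm shows that All is in coNP.

Since $w\ge a/\gamma$, Eventually fails exactly when there are unsafe formats with arbitrarily large $a=m(r+s)+r$. By Lemma 5, this happens if and only if some unsafe format satisfies

$$r\ge T,\qquad\text{or}\qquad m\ge1\text{ and }s\ge T.$$

Such a format can again be chosen with $r,s\le T+2^p$. So Eventually is in coNP.

*Lower bounds.* In a propositional formula, replace each variable by an atom $X_j\le0$, and apply Lemma 1. If the formula is satisfiable, every format is unsafe. Otherwise every format is safe.

*Periodicity.* The number $\Lambda=(2^p)!$ is a multiple of every period $\lambda$. Hence:

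> $(*)$ The safety of $(m,r,s)$ is unchanged by adding $\Lambda$ to $r$ when $r\ge T$, or to $s$ when $s\ge T$.

In particular, $\{k:\text{int-}k\text{ is safe}\}$ is ultimately periodic.

Conversely, the complement of an ultimately periodic set is a finite union of singletons $\{j\}$ and progressions $j+d\mathbb N$. Membership of $a$ in these sets is defined by $A=2^j$ and by $\exists Z\,(A=2^j+(2^d-1)Z)$, respectively. Lemma 1 gives the required network. ∎

## Proof of Theorem 3

*Upper bounds.* By $(*)$, if a safe format exists, there is one with $r,s<T+\Lambda$. Its bit-widths are at most doubly exponential in the input size, so they have binary expansions of exponential length. An NEXP algorithm guesses this format. It then enumerates the exponentially many branches of Lemma 4, and uses Lemma 5 to check that none of them applies.

The lower bounds need two more lemmas. The networks in them have integer parameters, so safety depends only on $a$.

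**Lemma 6.** *Let $V$ be a Boolean circuit whose inputs are binary numbers $q_1,\rho_1,\dots,q_4,\rho_4$ and a string $z$. One can construct in polynomial time a zero network with integer weights and biases such that a format is unsafe if and only if $V$ accepts some input with $q_i\ge2$ and $\rho_i=2^a\bmod q_i$ for all $i$.*

*Proof.* Represent the input bits and the gates of $V$ by variables constrained to be at most $1$. Consider one pair $(q,\rho)$, and let $\beta_j$ be the bits of $q$. Both $q$ and $\rho$ are linear forms in their bits. With fresh variables $Z$ and $Z_j$, require

$$q\ge2,\qquad\rho<q,\qquad A=\rho+\sum_j2^jZ_j,$$

$$(\beta_j=0\land Z_j=0)\lor(\beta_j=1\land Z_j=Z)\quad\text{for all }j.$$

These constraints say that $A=qZ+\rho$. The true quotient is at most $A/2$ and so lies in $[A]$. Hence they are satisfiable exactly when $\rho=A\bmod q$. Now apply Lemma 1. ∎

For an odd prime $p$, let $\ell(p)$ be the largest prime factor of the order of $2$ modulo $p$. Fouvry (1985) proved that there is a $c_0>0$ such that, for all large $x$, at least $c_0x/\ln x$ primes $p\le x$ have a prime factor of $p-1$ exceeding $p^{2/3}$. We pass from $p-1$ to the order by a standard argument (see Goldfeld 1969).

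**Lemma 7.** *There is a $c>0$ such that, for all large $x$, at least $cx/\ln x$ odd primes $p\le x$ satisfy $\ell(p)>x^{3/5}$.*

*Proof.* From Fouvry's primes, discard those with $p\le x^{9/10}$. For each remaining $p$, some prime $\ell>x^{3/5}$ divides $p-1$. If $\ell$ does not divide the order $d$ of $2$ modulo $p$, then $d\le(p-1)/\ell<x^{2/5}$. At most $d$ primes divide $2^d-1$, so there are at most $x^{4/5}$ such $p$. In total we lose $o(x/\ln x)$ primes. ∎

*Size of the least safe bit-width.* Use the constraints of Lemma 6 for one pair of $n$-bit numbers $(q,\rho)$, and add the conditions that $q$ is odd and $\rho\ne1$. Lemma 1 gives a network with $O(n)$ neurons. A format is safe if and only if $2^a\equiv1\pmod q$ for every odd $q$ with $3\le q<2^n$. Such an $a$ exists, and it is divisible by $\ell(p)$ for each odd prime $p\le x=2^n$.

A prime $\ell>x^{3/5}$ divides $p-1$ for at most $x^{2/5}$ primes $p\le x$. By Lemma 7, for large $n$ the number $a$ has at least $cx^{3/5}/\ln x\ge\sqrt x$ distinct prime factors. Thus $a\ge2^{\sqrt x}=2^{2^{n/2}}$.

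*Reduction.* We reduce from Succinct 3-SAT, which is NEXP-complete (Papadimitriou and Yannakakis 1986). An instance is a circuit that maps the index of a clause to its three literals. It describes a formula $\Phi$ over $N=2^n$ variables, numbered $0,\dots,N-1$. By adding unused variables, we may assume that $n$ exceeds any fixed constant.

Call an odd prime $p$ *good* if $\ell(p)>N^6$. We read a positive integer $a$ as follows.

- Its *base address* is $M=a\bmod3^{7n}$.
- Its *cells* are the good primes in $[M,M+N^2)$.
- The *record* of a cell $p$ is $(a\bmod\ell(p))\bmod2N^3$. We split its bits into an *index* in $[N]$, a *truth value* in $\{0,1\}$, and a *pointer* in $[N^2]$.

We call $a$ *valid* if the following three conditions hold.

- **(V1)** $M$ is a cell with index $0$.
- **(V2)** If a cell has index $i<N-1$ and pointer $h$, then $M+h$ is a cell with index $i+1$.
- **(V3)** No clause of $\Phi$ has each of its literals falsified by some cell. A cell falsifies a literal if its index is the variable of the literal and its truth value makes the literal false.

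We show that invalidity can be certified from four residues of $2^a$. Let $q\ge3$ be odd, and suppose that $\rho=2^a\bmod q$ is given. The certificate contains the order $d$ of $2$ modulo $q$, the prime factorization of $d$, and an exponent $e<d$ with $2^e\equiv\rho\pmod q$. In polynomial time, one checks the factorization, that $2^d\equiv1$, that $2^{d/\ell}\not\equiv1$ for each prime $\ell\mid d$, and that $2^e\equiv\rho$. Such a certificate always exists, and every accepted one has $e=a\bmod d$.

For $q=3^{7n+1}$ we have $d=2\cdot3^{7n}$, so this determines $M$. For an odd prime $q$ in $[M,M+N^2)$, it determines whether $q$ is a cell and, if so, its record. A number that is not an odd prime is recognized directly as not being a cell.

A violation of (V1), (V2) or (V3) involves $M$, at most three numbers from this interval, and at most one clause index. All of these have polynomially many bits. By Lemma 6, we can therefore construct in polynomial time a zero network for which a format is safe if and only if $a$ is valid.

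*Correctness of reduction.* Suppose that $a$ is valid. By (V1) and (V2), following the pointers from $M$ visits cells with indices $0,\dots,N-1$. Their truth values form an assignment, and by (V3) it satisfies $\Phi$.

Conversely, let $\alpha$ be a satisfying assignment, and put $x=N^{10}$. By Lemma 7, there are at least $cx/\ln x$ good primes up to $x$. Split $(0,x]$ into intervals of length $N^2$. One of them contains at least $cN^2/\ln x\ge N$ good primes. Let $M$ be the least good prime in that interval, so that $M\le x<3^{7n}$. Let $M=p_0<p_1<\cdots$ be the good primes in $[M,M+N^2)$. There are at least $N$ of them.

Assign records to these primes as follows:

- for $i<N-1$, give $p_i$ the record $(i,\alpha(i),p_{i+1}-M)$;
- give $p_{N-1}$ the record $(N-1,\alpha(N-1),0)$;
- give every further $p_i$ the same record as $p_0$.

The primes $\ell(p_i)$ are distinct. Indeed, a common value for $i\ne j$ would exceed $N^6$ and divide $p_i-p_j$, whereas $0<|p_i-p_j|<N^2$. Each of them also exceeds $2N^3$ and differs from $3$. By the Chinese remainder theorem, some positive integer $a$ has base address $M$ and exactly these records. This $a$ satisfies (V1), (V2) and (V3), so int-$a$ is safe. ∎
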